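\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[nosort]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defnn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Inverse Categorization Problem on Controllability of Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordered pair of states of a Boolean control network (BCN) is unreachable, transient, primitive or imprimitive, according to the set of times at which the first state can be steered to the second. If the state transition digraph has $S$ strongly connected components, these categories are recorded in an $S\times S$ matrix, the condensation controllability categorization matrix. We ask which matrices occur, and how large a BCN must be to produce a prescribed one. We show that three order-theoretic conditions are necessary and sufficient, and that $O(S\log S)$ state variables and inputs always suffice. This bound is optimal up to a factor $S^{o(1)}$: for every large $S$, some realizable matrix requires $S^{1-o(1)}$ state variables and also $S^{1-o(1)}$ inputs. Every realization of that matrix thus has at least $2^{S^{1-o(1)}}$ states. In contrast, polynomially many states suffice when a trajectory can visit only a bounded number of components that contain cycles.
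\end{abstract}

\section{Introduction}

Boolean networks go back to Kauffman's model of gene regulation~\cite{kauffman}. When some binary variables can be set from outside, one obtains a Boolean control network (BCN). The semi-tensor product~\cite{cheng} turns a BCN into a matrix recursion, and many control problems then become questions about walks in the state transition digraph. Controllability was characterized along these lines in~\cite{zhao}, and controllability in a fixed number of steps was related to primitive matrices in~\cite{laschov}.

Zhu, Gao, Liu and Gui~\cite{zglg} carried the fixed-time analysis over to individual pairs of states. They call a pair unreachable, transient, primitive or imprimitive when its set of reachable time steps is, respectively, empty, finite and nonempty, cofinite, or infinite with infinite complement. They show how to determine the category of a pair, and prove that it depends only on the strongly connected components (SCCs) of the two states. A BCN with $S$ SCCs therefore has an $S\times S$ \emph{condensation controllability categorization matrix} $\mathscr{C}$, which refines the reduced controllability matrix of~\cite{zhu2019}.

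This paper goes in the opposite direction. Which matrices are equal to $\mathscr{C}$ for some BCN? How many state variables and inputs does such a BCN need? Theorem~\ref{thm:main} answers the first question completely. It also shows that, for the worst realizable matrix of order $S$, both numbers in the second question are $S^{1+o(1)}$.

There are two reasons to ask. The first is design. A matrix $\mathscr{C}$ can be read as a specification of which transfers must be possible at every sufficiently late deadline and which must not. One wants to know whether the specification is consistent and what it costs. The second is that $\mathscr{C}$ was proposed in~\cite{zglg} as a compact record of a large network, so one may hope to replace the network by a small one with the same record. For the reduced controllability matrix this works: one state per SCC, and hence about $\log S$ state variables, are enough. For $\mathscr{C}$ it fails badly, as some matrices require $2^{S^{1-o(1)}}$ states.

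To our knowledge, this inverse problem has not been studied, either for BCNs or for general digraphs. The reachable time steps of a single pair form the language of a unary automaton, whose structure is well understood~\cite{chrobak}. The difficulty here is that many pairs share the same SCCs, so that some sumsets must cover a cyclic group while related sumsets must not. The closest results of this kind that we know are those of Haight~\cite{haight} and Ruzsa~\cite{ruzsa2016}, who constructed sets of residues with a full difference set and a small $k$-fold sumset. Our upper bound shares their device of making one coordinate vanish for each sum that has to stay small. Our lower bound uses sumset inequalities of Pl\"unnecke and Ruzsa~\cite{ruzsa1989,petridis}. It also uses layered digraphs with unique paths, which derive from Behrend's construction~\cite{behrend} and were developed in~\cite{alon,hesse,ce}; see~\cite{hp} for an account.

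Section~\ref{sec:problem} formulates the problem and collects the background. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes.

We use the following notation: $[a,b]$ -- the integers from $a$ to $b$; $\mathscr{D}$ -- the set $\{0,1\}$; $\mathbb{Z}_p$ -- the integers modulo $p$; $|X|$ -- the cardinality of $X$; $\log$ and $\ln$ -- the binary and natural logarithms; $A\pm B$ -- the set $\{a\pm b \mid a\in A,\ b\in B\}$; $kA$ -- the sumset $A+\cdots+A$ with $k$ terms; $\mu(A)$ -- the density $|A|/|G|$ of a subset $A$ of a finite abelian group $G$.

\section{Problem Formulation and Backgrounds}\label{sec:problem}

\subsection{Problem formulation}

A BCN with $n$ state variables and $m$ inputs is a system
\begin{equation}\label{eq:bcn}
x(t+1)=f(x(t),u(t)),\quad x(t)\in\mathscr{D}^n,\ u(t)\in\mathscr{D}^m,
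\end{equation}
where $f:\mathscr{D}^{n+m}\to\mathscr{D}^n$ is arbitrary. Its \emph{state transition digraph} has an edge $x\to y$ whenever $y=f(x,u)$ for some $u$. Every state has at least one and at most $2^{\min\{n,m\}}$ successors.

Let $\rho(x,y)$ be the set of positive lengths of walks from $x$ to $y$, i.e., the set of reachable time steps.

\begin{defnn}[Categories~\cite{zglg}]
The pair $(x,y)$ has category
\begin{itemize}
\item $0$ (unreachable), if $\rho(x,y)$ is empty;
\item $1$ (transient), if $\rho(x,y)$ is finite and nonempty;
\item $2$ (primitive), if $\rho(x,y)$ contains all large integers;
\item $3$ (imprimitive), otherwise.
\end{itemize}
\end{defnn}

Let $\mathcal{X}_1,\ldots,\mathcal{X}_S$ be the SCCs. All pairs in $\mathcal{X}_\alpha\times\mathcal{X}_\beta$ have the same category~\cite[Theorem~4]{zglg}, since each of their sets $\rho$ contains a translate of every other. This category is the entry $\mathscr{C}_{\beta\alpha}$. To keep the initial SCC first, we write
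\[
c(\alpha,\beta):=\mathscr{C}_{\beta\alpha}.
\]
A BCN \emph{realizes} a matrix in $[0,3]^{S\times S}$ if it has exactly $S$ SCCs and, for some numbering of them, this matrix is its $\mathscr{C}$.

\begin{problem}\label{prob}
Characterize the realizable matrices. Determine, in terms of $S$, how many state variables and inputs are needed to realize them.
\end{problem}

\subsection{Backgrounds}

\subsubsection{Components and orders}
As in~\cite{zglg}, a single state without a self-loop that forms an SCC is a T1SCC, and every other SCC is a T2SCC. A state lies on a closed walk of positive length exactly when it belongs to a T2SCC.

For an arbitrary $\mathscr{C}\in[0,3]^{S\times S}$, call an index $\gamma$ \emph{cyclic} if $c(\gamma,\gamma)\neq0$. Write $\alpha\preceq\beta$ if $\alpha=\beta$ or $c(\alpha,\beta)\ne0$, and put
\[
I(\alpha,\beta):=\{\gamma\mid \alpha\preceq\gamma\preceq\beta\}.
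\]
In any realization, the cyclic indices are those of the T2SCCs and $\preceq$ is the reachability order of the SCCs. A walk from $\mathcal{X}_\alpha$ to $\mathcal{X}_\beta$ visits only SCCs with index in $I(\alpha,\beta)$.

\subsubsection{Sumsets}
Let $G$ be a finite abelian group. If $\mu(A)>1/2$ and $\mu(B)>1/2$, then $A+B=G$, because $A$ meets $t-B$ for every $t\in G$. We also need the following inequality.

\begin{lem}[Pl\"unnecke--Ruzsa; see {\cite[Theorem~1.2]{petridis}}]\label{lem:pr}
Let $H,W\subseteq G$ be nonempty with $|H+W|\le\kappa|H|$. Then $|kW-kW|\le\kappa^{2k}|H|$ for every integer $k\ge1$.
\end{lem}

\section{Main Results}\label{sec:main}

\subsection{Main theorem}

\begin{defnn}\label{def:adm}
A matrix $\mathscr{C}\in[0,3]^{S\times S}$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] The relation $\preceq$ is a partial order, and every maximal index is cyclic.
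\item[(A2)] $c(\alpha,\beta)\in\{2,3\}$ if and only if $I(\alpha,\beta)$ contains a cyclic index.
\item[(A3)] If $c(\alpha,\beta)=2$, $\alpha'\preceq\alpha$ and $\beta\preceq\beta'$, then $c(\alpha',\beta')=2$.
\end{enumerate}
Its \emph{depth} $\ell\in[1,S]$ is the largest number of cyclic indices in a chain of $\preceq$.
\end{defnn}

Admissibility can be tested with a constant number of Boolean products of $S\times S$ matrices.

\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}
\item A matrix in $[0,3]^{S\times S}$ is realizable if and only if it is admissible.
\item An admissible matrix of order $S\ge2$ and depth $\ell$ has a realization with
\begin{equation}\label{eq:upper}
n=m=\lceil 2\log S+K\log(2\ell+1)\rceil,
\end{equation}
where $K:=\min\{S,\lceil 4^{\ell+1}\ell\ln S\rceil\}$.
\item For every sufficiently large $S$, there is an admissible matrix of order $S$ and depth at most $12\log^2S+2$, all of whose realizations satisfy
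\begin{equation}\label{eq:lower}
\min\{n,m\}\ge S\cdot2^{-7\sqrt{\log S\,\log\log S}}.
\end{equation}
\end{enumerate}
\end{theorem}

The right side of~\eqref{eq:upper} is $O(S\log S)$, and that of~\eqref{eq:lower} is $S^{1-o(1)}$. Hence the worst-case number of state variables and the worst-case number of inputs are both $S^{1+o(1)}$, even when each is minimized with no limit on the other. For fixed depth,~\eqref{eq:upper} is $O(\log S)$. This is the best possible order, as $2^n\ge S$ in any realization.

We begin with necessity. The construction follows in Section~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~I]
Let a BCN realize $\mathscr{C}$. Reachability is a partial order on its SCCs. Every state has a successor, so a maximal SCC is a T2SCC. This gives (A1).

If $I(\alpha,\beta)$ has no cyclic index, a walk from $\mathcal{X}_\alpha$ to $\mathcal{X}_\beta$ cannot repeat a state, and its length is bounded. If it has one, such a walk can be routed through a T2SCC and made arbitrarily long. This gives (A2).

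Finally, attaching a fixed walk at each end translates a set of lengths. A translate of a set containing all large integers again contains all large integers. This gives (A3).
\end{proof}

\subsection{Construction of a realization}\label{sec:upper}

For $S=1$, the admissible matrices are $(2)$ and $(3)$. They are realized with $n=m=1$ by $x(t+1)=u(t)$ and $x(t+1)=\neg x(t)$. Now fix an admissible matrix with $S\ge2$, and let $\ell$ and $K$ be as in Theorem~\ref{thm:main}.

The delicate entries are the primitive ones between two T1SCCs. Let $\mathcal{P}$ be the set of pairs $e=(\alpha_e,\beta_e)$ of noncyclic indices with $c(\alpha_e,\beta_e)=2$. Then $\alpha_e\ne\beta_e$, so $|\mathcal{P}|\le S(S-1)/2$. By (A2), we can choose a cyclic index $\gamma_e\in I(\alpha_e,\beta_e)$ for each $e$. We will make $e$ primitive by means of edges from $\alpha_e$ to $\gamma_e$, labeled $(e,0)$, and edges from $\gamma_e$ to $\beta_e$, labeled $(e,1)$. These edges must not make any unwanted pair primitive.

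Suppose $c(\alpha,\beta)=3$. Call $(e,0)$ \emph{available} to $(\alpha,\beta)$ if $\alpha\preceq\alpha_e$, and call $(e,1)$ available if $\beta_e\preceq\beta$. By (A3), the labels $(e,0)$ and $(e,1)$ are never both available.

\begin{lem}\label{lem:color}
There are maps $\chi_1,\ldots,\chi_K:\mathcal{P}\to\mathscr{D}$ with the following property. If $c(\alpha,\beta)=3$ and $\Lambda$ is a set of at most $2\ell$ labels available to $(\alpha,\beta)$, then some $k$ satisfies $\chi_k(e)=i$ for all $(e,i)\in\Lambda$.
\end{lem}

\begin{proof}
If $K=S$, put $\chi_k(e)=0$ when $k\preceq\alpha_e$, and $\chi_k(e)=1$ otherwise. Then $k=\alpha$ works. Indeed, $\chi_\alpha(e)=0$ exactly when $(e,0)$ is available, and in that case $(e,1)$ is not.

Otherwise $K\ge4^{\ell+1}\ell\ln S$, and we use the standard random construction of independent families (cf.~\cite{ks}). Choose all values $\chi_k(e)$ independently and uniformly. There are at most $(2|\mathcal{P}|+1)^{2\ell}\le S^{4\ell}$ sets $\Lambda$ to consider, and none contains both labels of one $e$. For each of them, the probability that every $k$ fails is at most $(1-4^{-\ell})^K<S^{-4\ell}$. Hence some choice works for all $\Lambda$.
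\end{proof}

Put $b:=2\ell+1$ and $p:=Sb^K$. Each $t\in[0,p-1]$ has a unique expansion
\[
t=t_0+S\sum_{k=1}^Kt_kb^{k-1},
\]
with $t_0\in[0,S-1]$ and $t_1,\ldots,t_K\in[0,b-1]$. For a label $(e,i)$, let $T_{e,i}$ consist of those $t$ that have $t_k=0$ for every $k\in[1,K]$ with $\chi_k(e)=i$. Distributing the digits between two summands shows that
\begin{equation}\label{eq:digits}
[0,p-1]\subseteq T_{e,0}+T_{e,1}.
\end{equation}

We define a digraph whose nodes are divided into sets $\mathcal{Y}_1,\ldots,\mathcal{Y}_S$. Let $\mathcal{Y}_\alpha:=\{\alpha\}\times\mathbb{Z}_p$ if $\alpha$ is cyclic, and $\mathcal{Y}_\alpha:=\{(\alpha,0)\}$ otherwise. The edges are as follows.
\begin{enumerate}
\item[(E1)] $(\gamma,t)\to(\gamma,t+1)$, for cyclic $\gamma$ and $t\in\mathbb{Z}_p$.
\item[(E2)] $(\alpha,0)\to(\beta,0)$, for $\alpha\preceq\beta$ with $\alpha\ne\beta$.
\item[(E3)] All edges from $\mathcal{Y}_\alpha$ to $\mathcal{Y}_\beta$, if $c(\alpha,\beta)=2$ and at least one of $\alpha,\beta$ is cyclic. Here $\alpha=\beta$ is allowed.
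\item[(E4)] For $e\in\mathcal{P}$, the edges $(\alpha_e,0)\to(\gamma_e,-t)$ with $t\in T_{e,0}$, labeled $(e,0)$, and the edges $(\gamma_e,t)\to(\beta_e,0)$ with $t\in T_{e,1}$, labeled $(e,1)$.
\end{enumerate}
If an edge arises in several ways, we fix any one of its descriptions.

\begin{lem}\label{lem:digraph}
The SCCs of this digraph are $\mathcal{Y}_1,\ldots,\mathcal{Y}_S$, and the pair $((\alpha,0),(\beta,0))$ has category $c(\alpha,\beta)$.
\end{lem}

\begin{proof}
All edges respect the partial order $\preceq$. By (E1) and (E2), the SCCs are the sets $\mathcal{Y}_\alpha$, their reachability order is $\preceq$, and the T2SCCs are those with cyclic index. By (A2), the categories $0$ and $1$ are therefore as prescribed, and all remaining pairs have infinitely many reachable time steps.

Let $c(\alpha,\beta)=2$. If $\alpha$ or $\beta$ is cyclic, one edge (E3) combined with edges (E1) gives walks of every positive length. Otherwise $(\alpha,\beta)=e\in\mathcal{P}$. For $t'\in T_{e,0}$, $t''\in T_{e,1}$ and $j\ge0$, there is a walk
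\[
(\alpha,0)\to(\gamma_e,-t')\to\cdots\to(\gamma_e,t'')\to(\beta,0)
\]
of length $2+t'+t''+jp$. By~\eqref{eq:digits}, every length of at least $2$ occurs.

Let $c(\alpha,\beta)=3$, and consider any walk from $(\alpha,0)$ to $(\beta,0)$. By (A3), it uses no edge (E3). It has $q\le S-1$ edges between different SCCs. At most $2\ell$ of them are of type (E4), since each such edge enters or leaves a T2SCC. The labels of these edges are available to $(\alpha,\beta)$. Let $k$ be given by Lemma~\ref{lem:color} for this set of labels.

Give an edge $(\alpha',s)\to(\beta',s')$ the weight $1+s-s'\in\mathbb{Z}_p$. The weights along our walk add up to its length modulo $p$. An edge (E1) has weight $0$, an edge (E2) has weight $1$, and an edge (E4) with parameter $t$ has weight $1+t$. Every parameter $t$ on the walk has $t_k=0$, so its remainder modulo $Sb^k$ is at most $Sb^{k-1}-1$. As $Sb^k$ divides $p$, the length is congruent modulo $Sb^k$ to a nonnegative integer that is at most
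\[
q+2\ell(Sb^{k-1}-1)\le Sb^k-2\ell-1<Sb^k-1.
\]
Thus no such walk has length congruent to $-1$ modulo $p$, and the pair is imprimitive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~II]
Let $n$ be given by~\eqref{eq:upper}. The digraph has at most $Sp\le2^n$ nodes. By (A1), it has a T2SCC and every node has a successor. Choose a surjection $\pi$ from $\mathscr{D}^n$ onto its nodes such that every node has exactly one preimage, except possibly one node in a T2SCC. Declare $x\to y$ if and only if $\pi(x)\to\pi(y)$.

Walks of positive length project under $\pi$, and they lift with arbitrarily chosen preimages of their endpoints. The SCCs of the new digraph are therefore the sets $\pi^{-1}(\mathcal{Y}_\alpha)$, and the categories are unchanged. Take $m=n$. Set $f(x,u):=u$ if $x\to u$, and let $f(x,u)$ be a fixed successor of $x$ otherwise. This BCN has the new digraph as its state transition digraph, so it realizes $\mathscr{C}$ by Lemma~\ref{lem:digraph}. Statements 1) and 2) follow.
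\end{proof}

\subsection{Analysis and proof of the lower bound}\label{sec:lower}

We will arrange for many imprimitive pairs to have long routes through common T2SCCs. The first lemma below shows that, at most T2SCCs of such a route, the possible delays form a set whose iterated sumset is small. The second shows that $R$ covering relations make $2^R$ such restrictions multiply. Throughout, $G$ is a finite abelian group.

\begin{lem}\label{lem:growth}
Let $k\ge1$ be an integer and let $h\ge1$. Suppose that $W_1,\ldots,W_L\subseteq G$ have density at least $2^{-h}$, and that $W_1+\cdots+W_L\ne G$. Then
\begin{equation}\label{eq:good}
\mu(kW_s-kW_s)\le2^{-1/2}
\end{equation}
for all but at most $8k\ln h+3$ indices $s$.
\end{lem}

\begin{proof}
Put $H_s:=W_1+\cdots+W_s$. We first claim that, if $\mu(H_j)\le1/2$, then at most $1+4k\ln h$ indices $s\le j$ violate~\eqref{eq:good}.

Let $g_s:=-\log\mu(H_s)$, so that $h\ge g_1\ge\cdots\ge g_j\ge1$. Suppose that $s\in[2,j]$ satisfies
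\begin{equation}\label{eq:slow}
g_s\ge\Big(1-\frac1{4k}\Big)g_{s-1}.
\end{equation}
Then $|H_{s-1}+W_s|\le2^{g_{s-1}/(4k)}|H_{s-1}|$, and Lemma~\ref{lem:pr} gives
\[
\mu(kW_s-kW_s)\le2^{g_{s-1}/2}\,2^{-g_{s-1}}\le2^{-1/2}.
\]
If~\eqref{eq:slow} fails for $q$ indices in $[2,j]$, then $1\le g_j\le h\exp(-q/(4k))$, so $q\le4k\ln h$. Counting also $s=1$ proves the claim.

Now let $j$ be the largest index with $\mu(H_j)\le1/2$, and let $j=0$ if there is none. If $j\le L-2$, then $\mu(H_{j+1})>1/2$. Since $H_L\neq G$, this forces $\mu(W_{j+2}+\cdots+W_L)\le1/2$. Apply the claim to each nonempty list among $W_1,\ldots,W_j$ and $W_{j+2},\ldots,W_L$. At most one index is left over, so there are at most $2(1+4k\ln h)+1$ exceptions.
\end{proof}

\begin{lem}\label{lem:split}
Let $U_v=-U_v\subseteq G$ for $v\in\mathscr{D}^R$. Suppose that for each $r\in[1,R]$ there are sets $A_r,B_r$ with $A_r+B_r=G$, such that $A_r\subseteq U_v$ whenever $v_r=0$, and $B_r\subseteq U_v$ whenever $v_r=1$. Then
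\[
\mu\Big(\bigcap_{v_1=0}U_v\Big)\,\mu\Big(\bigcap_{v_1=1}U_v\Big)\le\prod_{v\in\mathscr{D}^R}\mu(RU_v).
\]
\end{lem}

\begin{proof}
For a binary word $w$ of length $r\in[1,R]$, let $F_w$ be the intersection of the sumsets $rU_v$ over all $v$ that begin with $w$. For $r<R$, the hypotheses give
\[
A_{r+1}+F_w\subseteq F_{w0},\qquad B_{r+1}-F_w\subseteq F_{w1}.
\]
We use the injection behind Ruzsa's triangle inequality. For each $t\in G$, fix a representation $t=a(t)+b(t)$ with $a(t)\in A_{r+1}$ and $b(t)\in B_{r+1}$. The map
\[
(t,y)\mapsto(a(t)+y,\ b(t)-y)
\]
sends $G\times F_w$ into $F_{w0}\times F_{w1}$. It is injective, because the sum of the two coordinates determines $t$, and then the first determines $y$. Hence $\mu(F_w)\le\mu(F_{w0})\mu(F_{w1})$. Start from $\mu(F_0)\mu(F_1)$ and apply this inequality until all words have length $R$. For such words, $F_v=RU_v$.
\end{proof}

We now build the matrix. Let $a,d$ be positive integers with $R:=ad\ge3$, and put
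\[
L:=12R^2,\qquad \Gamma:=\big(\mathbb{Z}_{(L+1)2^a}\big)^d\times\mathbb{Z}_{(L+1)d4^a}.
\]
Read $v\in\mathscr{D}^R$ as $d$ binary numbers with $a$ digits each. This gives a vector $\bar v\in[0,2^a-1]^d$. Define its \emph{direction} to be $\theta(v):=(\bar v,\|\bar v\|^2)\in\Gamma$, where the norm is Euclidean. The next lemma is a form of Behrend's convexity argument.

\begin{lem}\label{lem:convex}
If $\theta(v^{(0)})+\cdots+\theta(v^{(L)})=(L+1)\theta(v)$ in $\Gamma$, then $v^{(s)}=v$ for all $s$.
\end{lem}

\begin{proof}
Computed in the integers, each coordinate on either side is nonnegative and smaller than its modulus. The equality therefore holds in $\mathbb{Z}^{d+1}$. Expanding the squares then gives $\sum_s\|\bar v^{(s)}-\bar v\|^2=0$.
\end{proof}

A \emph{cell} is a pair $\xi=(s,z)\in[0,L+1]\times\Gamma$. It is \emph{inner} if $s\in[1,L]$. Each cell contributes an index $\gamma_\xi$. For all $r\in[1,R]$ and $i\in\mathscr{D}$, it also contributes an \emph{entrance} $\alpha_\xi^{r,i}$ if $s\ge1$, and an \emph{exit} $\beta_\xi^{r,i}$ if $s\le L$. The number of these indices is at most
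\begin{equation}\label{eq:size}
S_0:=(4R+1)\,d\,(L+2)^{d+2}\,2^{R+2a}.
\end{equation}
Given $S\ge S_0$, add isolated indices to bring the total to $S$. Call the isolated indices and the indices $\gamma_\xi$ \emph{marked}.

Within each cell, draw the arrows $\alpha_\xi^{r,i}\to\gamma_\xi$ and $\gamma_\xi\to\beta_\xi^{r,i}$. Between cells, draw the arrows
\begin{equation}\label{eq:link}
\beta_{(s,z)}^{r,v_r}\longrightarrow\alpha_{(s+1,z+\theta(v))}^{r',v_{r'}}
\end{equation}
for all $s\in[0,L]$, $z\in\Gamma$, $v\in\mathscr{D}^R$ and $r,r'\in[1,R]$. Assign the ranks $3s-1$, $3s$ and $3s+1$ to the entrances, the marked index and the exits of a cell $(s,z)$. Every arrow raises the rank by one. So the arrows generate a partial order $\preceq$, and no index lies strictly between the ends of an arrow.

For indices $\alpha,\beta$, define $c(\alpha,\beta)$ by the first rule that applies, with intervals taken in this order:
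\begin{itemize}
\item $2$, if $I(\alpha,\beta)$ contains both $\alpha_\xi^{r,i}$ and $\beta_\xi^{r,1-i}$ for some inner cell $\xi$ and some $r,i$;
\item $3$, if $I(\alpha,\beta)$ contains a marked index;
\item $1$, if $\alpha\preceq\beta$ and $\alpha\ne\beta$;
\item $0$, otherwise.
\end{itemize}
Denote this matrix by $\mathscr{C}^*$. Its order relation is the one just defined, and its cyclic indices are the marked ones. Every unmarked index has an outgoing arrow, which gives (A1). An interval as in the first rule contains $\gamma_\xi$, which gives (A2). The first rule is preserved when an interval is enlarged, which gives (A3). Hence $\mathscr{C}^*$ is admissible, and its depth is $L+2$.

For $z\in\Gamma$ and $v\in\mathscr{D}^R$, the cells $\xi_s:=(s,z+s\theta(v))$, $s\in[0,L+1]$, form a \emph{line of type $v$}. Each cell lies on exactly one line of each type.

\begin{lem}\label{lem:line}
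Every line satisfies $c(\gamma_{\xi_0},\gamma_{\xi_{L+1}})=3$.
\end{lem}

\begin{proof}
Let $v$ be the type of the line. A path of arrows from $\gamma_{\xi_0}$ to $\gamma_{\xi_{L+1}}$ contains $L+1$ arrows~\eqref{eq:link}, whose directions add up to $(L+1)\theta(v)$. By Lemma~\ref{lem:convex}, all of them are defined by the word $v$. Every entrance or exit on the path is an end of one of these arrows, so its superscript has the form $(r,v_r)$. Every index in the interval lies on such a path. Thus the first rule does not apply, and the second does.
\end{proof}

\begin{prop}\label{prop:degree}
In every realization of $\mathscr{C}^*$, some state has at least $2^{2^{R-3}}$ successors.
\end{prop}

\begin{proof}
Let $D$ be the largest number of successors of a state. Put $h:=2^{R-3}$, and suppose that $D<2^h$.

Each entrance or exit is a T1SCC, which we identify with its state. Each arrow~\eqref{eq:link} is an edge of the state transition digraph, since its head is reachable from its tail and no SCC lies between them. For each cell $\xi$, fix a state $o_\xi$ in the T2SCC with index $\gamma_\xi$. By taking a common multiple, choose $P\ge1$ such that every $o_\xi$ lies on a closed walk of length $P$. Let $G:=\mathbb{Z}_P$.

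For an inner cell $\xi$, let $A_\xi^{r,i}\subseteq G$ be the set of lengths modulo $P$ of walks from $\alpha_\xi^{r,i}$ to $o_\xi$. Let $B_\xi^{r,i}$ be the corresponding set for walks from $o_\xi$ to $\beta_\xi^{r,i}$.

\emph{Step 1: the primitive entries.} We show that
\begin{equation}\label{eq:cover}
A_\xi^{r,i}+B_\xi^{r,1-i}=G,\qquad \mu\big(B_\xi^{r,1-i}\big)\ge1/D.
\end{equation}
The pair $(\alpha_\xi^{r,i},\beta_\xi^{r,1-i})$ is primitive. So every residue modulo $P$ is represented by the length $t\ge2$ of a walk between these states. The only index strictly between them is $\gamma_\xi$, and neither state lies on a closed walk of positive length. The second state $y$ of the walk therefore belongs to the SCC of $o_\xi$.

Insert at $y$ a closed walk through $o_\xi$, repeated $P$ times, and cut the resulting walk at $o_\xi$. This proves the first assertion. For the second, fix for each possible $y$ a walk from $o_\xi$ to $y$, of length $\tau_y$. Then $t-1+\tau_y\in B_\xi^{r,1-i}$ modulo $P$. There are at most $D$ choices of $y$, so $G$ is covered by at most $D$ translates of $B_\xi^{r,1-i}$.

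\emph{Step 2: the imprimitive entries.} For an inner cell $\xi$ and $v\in\mathscr{D}^R$, put
\[
W_{\xi,v}:=\Big(\bigcup_{r=1}^RA_\xi^{r,v_r}\Big)+\Big(\bigcup_{r=1}^RB_\xi^{r,v_r}\Big).
\]
By~\eqref{eq:cover}, $\mu(W_{\xi,v})\ge1/D>2^{-h}$. We claim that every line of type $v$ satisfies
\begin{equation}\label{eq:hole}
W_{\xi_1,v}+\cdots+W_{\xi_L,v}\ne G.
\end{equation}
Fix a walk from $o_{\xi_0}$ to $\beta_{\xi_0}^{1,v_1}$ and a walk from $\alpha_{\xi_{L+1}}^{1,v_1}$ to $o_{\xi_{L+1}}$. Each element of $W_{\xi_s,v}$ is the length modulo $P$ of a walk from some $\alpha_{\xi_s}^{r,v_r}$ to some $\beta_{\xi_s}^{r',v_{r'}}$. Whichever such walks are chosen for $s\in[1,L]$, they can be joined to each other and to the two fixed walks by $L+1$ edges~\eqref{eq:link}.

If~\eqref{eq:hole} failed, the walks from $o_{\xi_0}$ to $o_{\xi_{L+1}}$ would thus attain every residue modulo $P$. Adding closed walks of length $P$ would give all large lengths, contrary to Lemma~\ref{lem:line}.

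\emph{Step 3: choosing a cell.} Call $(\xi,v)$ \emph{good} if
\[
\mu(RW_{\xi,v}-RW_{\xi,v})\le2^{-1/2}.
\]
Apply Lemma~\ref{lem:growth} with $k=R$. On a line of type $v$, the number of inner cells $\xi$ for which $(\xi,v)$ is not good is at most
\[
8R(R-3)\ln2+3\le6R^2=L/2.
\]
The lines of each type partition the cells. Hence at least half of all pairs $(\xi,v)$ with $\xi$ inner are good. Fix an inner cell $\xi$ such that $(\xi,v)$ is good for at least $2^{R-1}$ words $v$.

\emph{Step 4: the contradiction.} Put $U_v:=W_{\xi,v}-W_{\xi,v}$. Translate each of the nonempty sets $A_\xi^{r,i}$ and $B_\xi^{r,i}$ so that it contains $0$, and call the results $\tilde A^{r,i}$ and $\tilde B^{r,i}$. If $v_r=i$, then $W_{\xi,v}$ contains a translate of each of these two sets, so both are contained in $U_v$. By~\eqref{eq:cover}, $\tilde A^{r,0}+\tilde B^{r,1}=G$.

Lemma~\ref{lem:split} therefore applies with $A_r=\tilde A^{r,0}$ and $B_r=\tilde B^{r,1}$. The two intersections in that lemma contain $\tilde B^{1,0}$ and $\tilde B^{1,1}$, respectively. Since $RU_v=RW_{\xi,v}-RW_{\xi,v}$, we obtain
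\[
D^{-2}\le\prod_{v\in\mathscr{D}^R}\mu(RU_v)\le\big(2^{-1/2}\big)^{2^{R-1}}=2^{-2h}.
\]
This contradicts $D<2^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part~III]
Let $S$ be large, put $\lambda:=\log S$, and choose
\[
a:=\big\lceil\sqrt{\lambda\log\lambda}\,\big\rceil,\qquad d:=\lfloor\lambda/a\rfloor-5.
\]
Then $\lambda-6a<R\le\lambda-5a$. Moreover, $d\le a/\log\lambda$ and $\log(L+2)\le(2+o(1))\log\lambda$. By~\eqref{eq:size},
\begin{align*}
\log S_0&\le R+2a+(d+2)\log(L+2)+O(\log\lambda)\\
&\le R+(4+o(1))a\le\lambda.
\end{align*}
So $\mathscr{C}^*$ can be formed with order $S$, and its depth is $L+2\le12\lambda^2+2$. A state has at most $2^{\min\{n,m\}}$ successors. Proposition~\ref{prop:degree} thus gives, for every realization,
\[
\min\{n,m\}\ge2^{R-3}\ge S\cdot2^{-6a-3}\ge S\cdot2^{-7\sqrt{\lambda\log\lambda}}.
\]
This proves statement 3).
\end{proof}

\begin{rmk}
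Proposition~\ref{prop:degree} assumes nothing about the sizes or the indices of imprimitivity of the SCCs, and its proof applies to any finite digraph. It can be read as a criterion that forces primitivity. Suppose that a BCN has the order and the SCC types of $\mathscr{C}^*$, and that all the local pairs $(\alpha_\xi^{r,i},\beta_\xi^{r,1-i})$ are primitive. If it has fewer than $2^{R-3}$ inputs, then the two ends of some line form a primitive pair, however many state variables it has.
\end{rmk}

\section{Examples}\label{sec:example}

We first use admissibility as a consistency test. The example in~\cite[Section~IV]{zglg} has eight states. The states $1,\ldots,8$ have the successor sets
\[
\{2,4\},\ \{5\},\ \{3,4\},\ \{5\},\ \{6\},\ \{4,7\},\ \{8\},\ \{7\},
\]
and the SCCs are $\{1\}$, $\{2\}$, $\{3\}$, $\{4,5,6\}$ and $\{7,8\}$. The matrix printed in the arXiv version has $c(3,3)=2$ and $c(3,4)=c(3,5)=1$. This violates (A2) and (A3), so no BCN realizes it. Indeed, a trajectory can wait at state $3$ for any number of steps, and the last two of these entries should be $2$. The corrected matrix
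\[
\mathscr{C}=\begin{pmatrix}
0&0&0&0&0\\
1&0&0&0&0\\
0&0&2&0&0\\
3&3&2&3&0\\
2&2&2&2&3
\end{pmatrix}
\]
is admissible.

Next we illustrate the splitting of digits on a single cell with $R=1$. Take four T1SCCs $\alpha^0,\alpha^1,\beta^0,\beta^1$ and a cycle with states $\mathbb{Z}_4$. Let both $\beta^i$ lead to one absorbing state. We want $(\alpha^i,\beta^j)$ to be primitive exactly when $i\ne j$. Let $\alpha^i$ enter the cycle at the states in $-A^i$, and let $\beta^j$ be entered from the states in $B^j$, where
\[
A^0=B^0=\{0,1\},\qquad A^1=B^1=\{0,2\}.
\]
The walks from $\alpha^i$ to $\beta^j$ have lengths $2+A^i+B^j$ modulo $4$. For $i\ne j$, the two sets use complementary binary digits and their sum is $\mathbb{Z}_4$. For $i=j$, the sums are $\{0,1,2\}$ and $\{0,2\}$. Thus this cell on its own is cheap to realize. By statement 2) of Theorem~\ref{thm:main}, a superpolynomial number of states can be forced only when T2SCCs form chains of unbounded length.

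\section{Conclusions}\label{sec:conclusion}

Conditions (A1)--(A3) are the only restrictions on the condensation controllability categorization matrix of a BCN. Although they are easy to check, realizing a matrix of order $S$ that satisfies them takes $S^{1+o(1)}$ state variables and inputs in the worst case. For matrices of bounded depth, $O(\log S)$ of each are enough. Two quantitative questions remain open. One is the exact factor $S^{o(1)}$ in the worst case. The other is the least depth at which $S^{1-o(1)}$ state variables can be required, which Theorem~\ref{thm:main} places between the orders $\log S$ and $\log^2S$.

\end{document}
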